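\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tpr}{\operatorname{TPR}}
\newcommand{\tnr}{\operatorname{TNR}}
\newcommand{\auc}{\operatorname{AUC}}
\newcommand{\xauc}{\operatorname{xAUC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{Assessing Ranking Disparities of Personalized Interventions:
Simultaneous Identification and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scarce services are often allocated by ranking people on their predicted
benefit. The fairness of such a ranking is hard to audit, because we never see
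who would actually benefit. Allowing violations of monotone response of size
$B$, Kallus and Zhou gave sharp bounds on the true positive and true negative
rates of one policy at a time. These do not yield sharp bounds for a ranking,
since different thresholds have different worst cases. We give bounds that are
attained at all thresholds simultaneously. Our main result then describes the
joint identification region of the two cross-group AUCs, and so the sharp
bounds on the xAUC disparity. The description is exact for every score if at
most half of the people at each score level can be responders, and one half is
the best constant. For ranking by the conditional average treatment effect it
needs no such restriction, up to an explicit error that vanishes unless both
groups have effects in $(1/2-B,1/2)$. For discrete scores, the disparity bounds
can be computed exactly in polynomial time in the exact cases, and to any
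additive accuracy in all cases. They can be narrower than threshold-wise bounds
by an arbitrarily large factor, and can certify a disparity that those bounds
miss.
\end{abstract}

\section{Introduction}

Agencies that provide job training, housing assistance or preventive care
rarely have a place for every applicant. A common response is to estimate how
much each applicant would gain and to serve people in that order. The cutoff
then moves with the budget, from one office to another and from one year to the
next. An audit must therefore examine the whole ranking. In particular, it
should ask how often a person in one group who would benefit is placed behind a
person in another group who would not. The xAUC disparity of \citet{kz-xauc}
measures this.

For interventions, the label ``would benefit'' involves two potential outcomes
and is never observed. \citet{kz} showed that group-wise true positive and true
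negative rates are nonetheless identified if treatment harms nobody. Their main
result gives sharp intervals for these rates, for a fixed policy, when the
conditional probability of harm is at most $B$. Sweeping over thresholds gives
bands around the ROC and xROC curves, which they use to compare the two xAUCs
of a job training score.

Information is lost at two points in that comparison. First, the edge of a band
is assembled from a different joint law of potential outcomes at each
threshold, so it need not be the curve of any population. Second, the two xAUCs
depend on the same unknown labels. A change of labels that raises one tends to
raise the other, so even sharp bounds on each can give very loose bounds on
their difference.

In this paper, we address both losses. We first extend the bounds of \citet{kz}
to all thresholds at once, in a model that also allows limits on the total harm
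within or across groups. We then study the pair of xAUCs, a nonconvex problem
in two unknown functions. An exchange argument shows that one of the two
functions can be taken to have a single cutoff, after which the other is found
by sorting. This gives the identification region itself, and not only its
convex hull (Propositions~\ref{prop:main} and~\ref{prop:cases}), as well as an
exact polynomial-time algorithm for the disparity
(Proposition~\ref{prop:comp}). Two examples show how much can be gained and
that the condition for exactness has the best possible constant.

\section{Problem Setup}

We work in the setting of \citet{kz}. We know the joint law of:
\begin{itemize}
\item features $X$ and a group label $A$ in a finite set $\mathcal A$;
\item a treatment $T\in\{0,1\}$, with $0<\pr(T=1\mid X,A)<1$; and
\item an outcome $Y=Y(T)\in\{0,1\}$, where $(Y(0),Y(1))$ is independent of $T$
given $(X,A)$.
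\end{itemize}
Thus $y_t=\pr(Y(t)=1\mid X,A)$ and the conditional average treatment effect
(CATE) $\tau=y_1-y_0$ are identified. The type probabilities
$p_{ij}=\pr(Y(0)=i,Y(1)=j\mid X,A)$ are not. A \emph{responder} has
$R=\mathbb I[Y(1)>Y(0)]=1$, and we call everyone else a non-responder.

\begin{assumption}[Limited harm]\label{asm}
For a given function $B(X,A)\ge0$, we have $p_{10}\le B$. Moreover, for a given
finite, possibly empty, list of weights $\gamma_{jg}\ge0$ and budgets
$\bar h_j$,
\[
\textstyle\sum_{g\in\mathcal A}\gamma_{jg}\,\pr(Y(1)<Y(0)\mid A=g)\le\bar h_j .
\]
\end{assumption}

Constant $B$ with no budgets is the $B$-relaxed monotonicity of \citet{kz}. A
budget can express, for instance, that at most one percent of the whole
population is harmed. A joint law of $(X,A,T,Y(0),Y(1))$ is \emph{compatible}
if it satisfies the conditions above and reproduces the observed law. The
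\emph{identification region} of a quantity is its set of values over compatible
laws. We suppose that a compatible law exists, and that in each group
$\pr(\tau>0\mid A=g)>0$ and $\pr(\tau<1\mid A=g)>0$. Every group then has both
responders and non-responders.

We audit a real score $S=S(X,A)$. It may be $\tau$, a fitted model, or a binary
policy, and its law may have atoms. For $\theta\in\R$, let
\[
\tpr_g(\theta)=\pr(S\ge\theta\mid R=1,A=g),\qquad
\tnr_g(\theta)=\pr(S<\theta\mid R=0,A=g).
\]
Let $\mu_g$ be the law of $S$ given $A=g$. Split it into the unknown
\emph{responder measure} $\rho_g=\pr(S\in\cdot\,,R=1\mid A=g)$ and the
remainder $\nu_g=\mu_g-\rho_g$. The \emph{prevalence} of response is
$\pi_g=\rho_g(\R)$.

\subsection{Interpreting Ranking Disparities}

For finite signed measures $\xi,\xi'$ on $\R$, write
\[
\ip{\xi}{\xi'}=\iint\kappa(s,t)\,\xi(ds)\,\xi'(dt),\qquad
\kappa(s,t)=\mathbb I[s>t]+\tfrac12\mathbb I[s=t].
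\]
Note that $\ip{\xi}{\xi'}+\ip{\xi'}{\xi}=\xi(\R)\xi'(\R)$. The probability that
a random responder of group $a$ is ranked ahead of a random non-responder of
group $b$, with ties broken by a coin, is
\[
\xauc_{ab}=\frac{\ip{\rho_a}{\nu_b}}{\pi_a(1-\pi_b)} .
\]
This is the area under the xROC curve, and $\auc_a=\xauc_{aa}$. For $a\ne b$,
the \emph{xAUC disparity} is $\Delta=\xauc_{ab}-\xauc_{ba}$. When $\Delta>0$,
responders in $b$ lose their place to non-responders in $a$ more often than the
reverse. For a binary policy, $\Delta$ is the average of the gaps in true and
false positive rates.

\section{Related Work}

The closest work is \citet{kz}. Their Proposition~5 gives sharp TPR and TNR
intervals for one policy, and their Propositions~6 and~7 give the bands. They
caution that the edges of the bands may not be realizable, and they do not
derive sharp bounds on areas. The limits on $p_{01}$ that we start from are the
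Fr\'echet--Hoeffding bounds, used for benefit and harm by
\citep{tian-pearl,kallus-harm}. \citet{zhang} study ROC curves for treatment
benefit under models for the dependence between potential outcomes.

Unknown labels also arise in the evaluation of risk scores.
\citet[Proposition~3.3]{fogliato} bound a within-group AUC, given the number of
hidden positives, by placing them at the highest or lowest scores. This
trimming idea is familiar from \citep{horowitz-manski,lee}, and our
Proposition~\ref{prop:curves} adapts it to the present model. It does not
determine the extremes of $\Delta$, which is not monotone in either group's
labels. \citet{rambachan} allow the conditional label probability to lie in an
interval. They derive and estimate sharp bounds for linear and
linear-fractional metrics, such as the TPR at a threshold and its difference
across groups. An xAUC instead multiplies two unknown label functions.

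Other work makes a different part of the data unobserved. In \citet{kmz} it is
group membership. \citet{xu-tan} give sharp AUC bounds when labels are observed
but scores are binned. We know of no earlier sharp bounds on the xAUC
disparity, or on the pair of xAUCs, when the labels of both groups are
partially identified.

\section{Identifiability of Responder Measures}

All of our metrics depend on the joint law only through the responder measures,
so we begin with their identification region. Let
\begin{gather*}
\underline q=\max(\tau,0),\qquad \overline q=\min(\tau+B,\;y_1,\;1-y_0),\\
\ell_g(s)=\E[\underline q\mid S=s,A=g],\qquad
u_g(s)=\E[\overline q\mid S=s,A=g].
\end{gather*}
Put $\pi_g^-=\int\ell_g\,d\mu_g>0$ and $\pi_g^+=\int u_g\,d\mu_g<1$. Let $\Pi$
be the polytope of $\pi\in\prod_g[\pi_g^-,\pi_g^+]$ with
$\sum_g\gamma_{jg}(\pi_g-\E[\tau\mid A=g])\le\bar h_j$ for all $j$.

\begin{proposition}\label{prop:id}
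Measures $(\rho_g)_{g\in\mathcal A}$ are the responder measures of a compatible
law if and only if $d\rho_g=q_g\,d\mu_g$ with $\ell_g\le q_g\le u_g$ for every
$g$, and $(\rho_g(\R))_g\in\Pi$.
\end{proposition}

The lower limit $\underline q$ enforces $p_{10}\ge-\tau$. The uncertainty set
in \citep{kz} omits this constraint, which is needed for sharpness when the
CATE can be negative.

\section{Partial Identification Bounds at All Thresholds}

Fix a prevalence $\pi_g\in[\pi^-_g,\pi^+_g]$. Let $\rho_g^\up$ be the measure
of mass $\pi_g$ whose density is $u_g$ above some cutoff, $\ell_g$ below it,
and between the two at the cutoff. Define $\rho_g^\dn$ in the same way with
``above'' and ``below'' exchanged. Write
$L_g(\theta)=\int_{[\theta,\infty)}\ell_g\,d\mu_g$ and
$D_g(\theta)=\int_{[\theta,\infty)}(u_g-\ell_g)\,d\mu_g$. The masses that these
two measures give to $[\theta,\infty)$ are
\begin{equation}\label{eq:tails}
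\begin{aligned}
t_g^\up(\theta)&=L_g(\theta)+\min\{\pi_g-\pi_g^-,\;D_g(\theta)\},\\
t_g^\dn(\theta)&=L_g(\theta)+\max\{0,\;D_g(\theta)-(\pi_g^+-\pi_g)\}.
\end{aligned}
\end{equation}
For $\bullet\in\{\up,\dn\}$, the corresponding curves are
\[
\tpr_g^\bullet(\theta)=\frac{t_g^\bullet(\theta)}{\pi_g},\qquad
\tnr_g^\bullet(\theta)
=1-\frac{\mu_g([\theta,\infty))-t_g^\bullet(\theta)}{1-\pi_g}.
\]

\begin{proposition}\label{prop:curves}
Let $\pi\in\Pi$. Every compatible law with prevalences $\pi$ satisfies
\[
\tpr_g^\dn\le\tpr_g\le\tpr_g^\up,\qquad \tnr_g^\dn\le\tnr_g\le\tnr_g^\up
\]
at all thresholds and in all groups. For any choice of one arrow per group, a
single compatible law attains all of the chosen curves.

Consequently, let a metric $\Phi$ be nondecreasing in both curves of each group
in $\mathcal A_+\subseteq\mathcal A$, and nonincreasing in both curves of every
other group. Its sharp upper bound is the supremum over $\pi\in\Pi$ of $\Phi$
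evaluated with $\up$ on $\mathcal A_+$ and $\dn$ elsewhere. Its sharp lower
bound is the infimum with the arrows reversed.
\end{proposition}

This covers $\auc_a$, $\auc_a-\auc_b$, and each xAUC separately. It also
contains Proposition~5 of \citep{kz}. To see this, fix $\theta$ and drop the
budgets. Both upper curves are largest at $\pi_g=\pi_g^-+D_g(\theta)$ and both
lower curves are smallest at $\pi_g=\pi_g^+-D_g(\theta)$. For example, the
sharp TPR interval is
\[
\left[\frac{L_g(\theta)}{\pi_g^+-D_g(\theta)},\;
\frac{L_g(\theta)+D_g(\theta)}{\pi_g^-+D_g(\theta)}\right],
\]
which is theirs when $\tau\ge0$ and $B$ is constant. The optimal prevalence
moves with $\theta$, which explains why the edge of a band is in general not
attainable.

\section{Partial Identification of xAUC Disparities}\label{sec:main}

Fix groups $a\ne b$. Proposition~\ref{prop:curves} does not give sharp bounds
on $\Delta$, which increases in $\tpr_a$ but decreases in $\tnr_a$. Write
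\[
U=\ip{\rho_a}{\nu_b},\quad V=\ip{\nu_a}{\rho_b},\quad
\alpha=\frac1{\pi_a(1-\pi_b)},\quad\beta=\frac1{\pi_b(1-\pi_a)}.
\]
Then $\xauc_{ab}=\alpha U$, $\xauc_{ba}=1-\beta V$, and
$\Delta=\alpha U+\beta V-1$. Although $U$ and $V$ each contain a product of the
two unknowns, their difference is linear:
\begin{equation}\label{eq:linear}
U-V=\ip{\rho_a}{\mu_b}-\ip{\mu_a}{\rho_b}.
\end{equation}
We can therefore move the responders of $a$ up the ranking and those of $b$
down it, at relative speeds that hold $U-V$ fixed. If responders are a
minority, each move gains more against the other group's non-responders than it
loses against its responders. So $U$ and $V$ rise together until one of the
groups can move no further. To handle all scores, we apply this exchange
separately on intervals of the score axis.

\paragraph{One interval.}
Restrict all measures to an interval $I$, and fix feasible masses
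$m_g=\rho_g(I)$ for $g=a,b$. Let $\mathcal R_g$ be the set of measures on $I$
of mass $m_g$ with density between $\ell_g$ and $u_g$. Define
$\rho_g^\up,\rho_g^\dn\in\mathcal R_g$ as before. Call a pair in
$\mathcal R_a\times\mathcal R_b$ \emph{pinned} if at least one of
\[
\rho_a=\rho_a^\up,\qquad\rho_a=\rho_a^\dn,\qquad
\rho_b=\rho_b^\up,\qquad\rho_b=\rho_b^\dn
\]
holds. Let $E_1,\dots,E_4\subset\R^2$ be the sets of values of $(U,V)$ in these
four cases. Each $E_j$ is compact and convex, and its support function
$h_j(w)=\max_{E_j}(w_1U+w_2V)$ is explicit. Namely, let
\begin{equation}\label{eq:knap}
Q_g(f)=\min_{\lambda\in\R}\Big\{\lambda m_g+
\int_I\big[u_g\,(f-\lambda)_+-\ell_g\,(\lambda-f)_+\big]d\mu_g\Big\},
\end{equation}
where the minimum is attained at a weighted quantile of $f$. With $\delta_s$
the point mass at $s$, and with the pinned measure substituted,
\begin{equation}\label{eq:supp}
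h_j(w)=\begin{cases}
w_1\ip{\rho_a}{\mu_b}+Q_b\big(t\mapsto\ip{w_2\nu_a-w_1\rho_a}{\delta_t}\big),
&j=1,2,\\[2pt]
w_2\ip{\mu_a}{\rho_b}+Q_a\big(s\mapsto\ip{\delta_s}{w_1\nu_b-w_2\rho_b}\big),
&j=3,4.
\end{cases}
\end{equation}
Let $C$ be the union of all segments parallel to $(1,1)$, including single
points, whose endpoints lie in $E_1\cup\dots\cup E_4$.

Finally, let $d_g=\frac12\int_I(u_g-\ell_g)\,d\mu_g$, and for $c\in[0,1]$ let
\begin{align*}
e^+(c)&=d_a\int_I(u_b-1+c)_+\,d\mu_b+d_b\int_I(u_a-c)_+\,d\mu_a,\\
e^-(c)&=d_a\int_I(1-c-\ell_b)_+\,d\mu_b+d_b\int_I(c-\ell_a)_+\,d\mu_a .
\end{align*}
The \emph{defect} of $I$ is $e(I)=\min_c\min\{e^+(c),e^-(c)\}$, except that we
set $e(I)=0$ if $I$ is a single point. The defect is identified. It is zero if
$\sup_Iu_a+\sup_Iu_b\le1$ or $\inf_I\ell_a+\inf_I\ell_b\ge1$, where suprema and
infima ignore null sets.

\paragraph{The identification region.}
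Partition $\R$ into intervals $I_1,\dots,I_K$, listed from left to right. Let
$\mathcal M\subset\R^{2K}$ be the polytope of masses
$m_{gk}\in[\int_{I_k}\ell_g\,d\mu_g,\int_{I_k}u_g\,d\mu_g]$ whose totals
$\pi_g=\sum_km_{gk}$, $g=a,b$, extend to a point of $\Pi$. For
$m\in\mathcal M$, let $C_k(m)$ and $h_{kj}$ be the objects above for $I_k$.
Comparisons between different intervals contribute
\[
U_0=\sum_{k>k'}m_{ak}\big(\mu_b(I_{k'})-m_{bk'}\big),\qquad
V_0=\sum_{k>k'}\big(\mu_a(I_k)-m_{ak}\big)m_{bk'} .
\]
Define
\begin{align*}
\Psi_m(x,y)&=\big(\alpha(U_0+x),\;1-\beta(V_0+y)\big),\\
F(m)&=\alpha U_0+\beta V_0-1+\sum_{k=1}^K\max_{1\le j\le4}h_{kj}(\alpha,\beta).
\end{align*}
The following is our main result. Sums of sets are Minkowski sums.

\begin{proposition}\label{prop:main}
Suppose Assumption~\ref{asm} holds. Let $\Xi$ be the identification region of
$(\xauc_{ab},\xauc_{ba})$. For any score and any partition, with
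$e=\sum_ke(I_k)$,
\begin{equation}\label{eq:main}
\bigcup_{m\in\mathcal M}\Psi_m\Big(\sum_kC_k(m)\Big)\subseteq\Xi\subseteq
\bigcup_{m\in\mathcal M}\Psi_m\Big(\sum_kC_k(m)+[-e,e]\cdot(1,1)\Big).
\end{equation}
The identification region of $\Delta$ is a compact interval
$[\underline\Delta,\overline\Delta]$, and
\begin{equation}\label{eq:delta}
\sup_{m\in\mathcal M}F(m)\le\overline\Delta\le
\sup_{m\in\mathcal M}\big\{F(m)+(\alpha+\beta)e\big\}.
\end{equation}
The same holds for $-\underline\Delta$ with $a$ and $b$ exchanged. In
particular, if $e=0$, then \eqref{eq:main} and \eqref{eq:delta} are equalities.
\end{proposition}

Very few intervals are needed in the cases of most interest.

\begin{proposition}\label{prop:cases}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\sup u_a+\sup u_b\le1$, then $K=1$ gives $e=0$. This holds for every
score if, almost surely, at least one of $\tau+B\le\frac12$, $y_1\le\frac12$,
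$y_0\ge\frac12$ is true.
\item If $S=\tau$ and $B$ is constant, let $W=(\frac12-B,\frac12)$. A partition
with $K\le3$ gives $e\le B^2\mu_a(W)\mu_b(W)$.
\item For any score, constant $B$ and integer $N\ge1$, a partition with
$K\le2N-1$ gives $e\le B/(2N)$.
\end{enumerate}
\end{proposition}

In case (i) we have $U_0=V_0=0$, and $\overline\Delta$ is the maximum of an
explicit function of the two prevalences. With $B=0.1$, this case includes
every intervention whose CATE never exceeds forty percentage points. Case (ii)
is the setting of the curves in \citep{kz}, with effects of any size. It is
exact unless both groups have effects in $W$. If the group densities of $\tau$
are at most $M$ on $W$, then $e\le M^2B^4$.

\paragraph{Computation.}
The search over $m$ need not be concave, but it can be carried out without a
grid.

\begin{proposition}\label{prop:comp}
Suppose $S$ takes $n$ values, and $\mu_g,\ell_g,u_g$ and the inequalities
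defining $\Pi$ are given by rational numbers.
\begin{enumerate}[label=(\roman*)]
\item Given a partition with $e=0$ and fixed $K$, the algebraic numbers
$\underline\Delta$ and $\overline\Delta$ can be computed exactly in polynomial
time, by solving $O(n^{4K})$ problems in at most $2K$ variables.
\item With no condition on $e$, they can be computed to additive error
$\varepsilon$ in time polynomial in the input size, $1/\varepsilon$ and $1/v$,
where $v=\min_{g\in\{a,b\}}\min(\pi_g^-,1-\pi_g^+)$.
\end{enumerate}
\end{proposition}

\section{Examples: Gains and Limits}

Our first example ranks by the true CATE and uses exactly the model of
\citep{kz}. The sharp interval has width of order at most $B^2$ and certifies a
disparity. Any method that bounds the two xAUCs separately, including
integration of the xROC bands, gives width at least $B$ and does not.

\begin{proposition}\label{prop:gap}
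For each constant $B\in(0,1/10]$ there is an observed law, with $S=\tau$, no
budgets and $u_a,u_b\le\frac12$, such that
\[
0\le\tfrac B2-5B^2<\underline\Delta\le\overline\Delta<\tfrac B2+5B^2,
\]
whereas $\min\xauc_{ab}-\max\xauc_{ba}<0$ and
$\max\xauc_{ab}-\min\xauc_{ba}>B$.
\end{proposition}

Our second example shows that the constant $1$ in
Proposition~\ref{prop:cases}(i) cannot be increased. Beyond it, no bounded
number of intervals suffices for all scores.

\begin{proposition}\label{prop:tight}
For each $\varepsilon\in(0,1/10]$ and integer $J\ge2$ there are an observed
law, a score and a constant $B>0$, with no budgets, such that
$u_a,u_b\le\frac12+2\varepsilon$ and the first inclusion in \eqref{eq:main} is
strict for every partition with $K<J$.
\end{proposition}

\section{Discussion and Conclusion}

We extended sharp sensitivity analysis for personalized interventions from
single policies to rankings. Monotone metrics reduce to one unknown prevalence
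per group. The xAUC disparity is not monotone, but in the common case where
responders are a minority it also reduces to a search over two prevalences.
Causal structure enters the general results only through
Proposition~\ref{prop:id}. They therefore apply equally to other models that
confine a label probability to an interval, such as that of \citet{rambachan}.

Two questions remain. When no short partition has zero defect, we give inner
and outer regions and an approximation scheme, but not an exact polynomial-time
algorithm. Also, our results concern identification from a known observed law.
Confidence statements must further account for the estimation of $\ell_g$,
$u_g$ and $\mu_g$.

\clearpage
\appendix
\section{Omitted proofs}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Given $y_0$ and $y_1$, the value of $p_{01}$ determines
\[
p_{10}=p_{01}-\tau,\qquad p_{11}=y_1-p_{01},\qquad p_{00}=1-y_0-p_{01}.
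\]
The four numbers are nonnegative and satisfy $p_{10}\le B$ exactly when
$\underline q\le p_{01}\le\overline q$. The density of $\rho_g$ is
$q_g(s)=\E[p_{01}\mid S=s,A=g]$, and the harm rate in group $g$ is
$\pi_g-\E[\tau\mid A=g]$. This proves necessity.

Conversely, given the $q_g$, let
$\omega_g=(q_g-\ell_g)/(u_g-\ell_g)\in[0,1]$, with $0/0=0$. Set
$p_{01}=\underline q+\omega_A(S)(\overline q-\underline q)$. Draw $(X,A,T)$
from its observed law, and draw $(Y(0),Y(1))$ from the resulting $p_{ij}$,
independently of $T$ given $(X,A)$. This law is compatible and has
$\E[p_{01}\mid S,A=g]=q_g(S)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curves}]
The measures $\rho_g-\ell_g\mu_g$ and $u_g\mu_g-\rho_g$ both lie between $0$
and $(u_g-\ell_g)\mu_g$. Their total masses are $\pi_g-\pi_g^-$ and
$\pi_g^+-\pi_g$. Their masses on $[\theta,\infty)$ are therefore at most
$\min\{\pi_g-\pi_g^-,D_g(\theta)\}$ and $\min\{\pi_g^+-\pi_g,D_g(\theta)\}$. By
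\eqref{eq:tails}, this says that
\begin{equation}\label{eq:dom}
\rho_g^\dn([\theta,\infty))\le\rho_g([\theta,\infty))
\le\rho_g^\up([\theta,\infty))\qquad\text{for all }\theta.
\end{equation}
At fixed $\pi_g$, both $\tpr_g(\theta)$ and $\tnr_g(\theta)$ are increasing
functions of $\rho_g([\theta,\infty))$, which gives the inequalities. Any
choice of arrows satisfies the conditions of Proposition~\ref{prop:id}, so it
is attained. The claim on $\Phi$ follows by optimizing first at fixed $\pi$ and
then over $\Pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
In Steps 1--3 we work on one interval $I$ with fixed masses. Let $\Gamma$ be
the set of values of $(U,V)$ over $\mathcal R_a\times\mathcal R_b$. We show
that
\begin{equation}\label{eq:block}
C\subseteq\Gamma\subseteq C+[-e(I),e(I)]\cdot(1,1).
\end{equation}
If $I$ is a single point, then each $\mathcal R_g$ has one element, so
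$C=\Gamma$ and \eqref{eq:block} holds with $e(I)=0$.

\emph{Step 1: the sets $E_j$.}
The densities of $\mathcal R_g$ form a closed, bounded, convex subset of
$L^2(\mu_g)$, which is therefore weakly compact. With one measure fixed,
$(U,V)$ is a continuous affine function of the other density. So each $E_j$ is
compact and convex.

For bounded $f$, any $\rho\in\mathcal R_g$ and any $\lambda$, the quantity
$\int f\,d\rho=\lambda m_g+\int(f-\lambda)\,d\rho$ is at most the expression in
braces in \eqref{eq:knap}. Equality holds if the density of $\rho$ is $u_g$ on
$\{f>\lambda\}$ and $\ell_g$ on $\{f<\lambda\}$. Such a $\rho$ of mass $m_g$
exists when $\lambda$ is the appropriate quantile of $f$ under
$(u_g-\ell_g)\mu_g$, by interpolating on $\{f=\lambda\}$. This is the usual
Neyman--Pearson argument, and it gives
$Q_g(f)=\max_{\mathcal R_g}\int f\,d\rho$. Now \eqref{eq:supp} follows from
\begin{align*}
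w_1U+w_2V&=w_1\ip{\rho_a}{\mu_b}+\ip{w_2\nu_a-w_1\rho_a}{\rho_b}\\
&=w_2\ip{\mu_a}{\rho_b}+\ip{\rho_a}{w_1\nu_b-w_2\rho_b}.
\end{align*}

\emph{Step 2: $C\subseteq\Gamma$.}
Take two pinned pairs with the same value of $U-V$. Their convex combinations
lie in $\mathcal R_a\times\mathcal R_b$ and, by \eqref{eq:linear}, have that
same value of $U-V$. Along these combinations $U$ is continuous, so it takes
every value between its two endpoint values. Hence the segment joining the two
points lies in $\Gamma$.

\emph{Step 3: the exchange.}
Take any $(\rho_a,\rho_b)\in\mathcal R_a\times\mathcal R_b$, with value
$z=(U,V)$. Let $\xi_a=\rho_a^\up-\rho_a$ and $\xi_b=\rho_b^\dn-\rho_b$, and put
\[
G(t)=\ip{\xi_a}{\delta_t},\qquad H(s)=\ip{\delta_s}{\xi_b}.
\]
Here $G(t)$ is the average of $\xi_a((t,\infty))$ and $\xi_a([t,\infty))$, and
$H(s)$ is the average of $\xi_b((-\infty,s))$ and $\xi_b((-\infty,s])$. The
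proof of \eqref{eq:dom} applies on $I$, and \eqref{eq:dom} extends to open
half-lines by taking limits. Since each $\xi_g$ has total mass zero, we get
$G,H\ge0$. Also $|\xi_g|\le(u_g-\ell_g)\mu_g$, so $\xi_g$ gives every set a
mass of absolute value at most $\frac12|\xi_g|(I)\le d_g$. Thus
\begin{equation}\label{eq:GH}
0\le G\le d_a,\qquad 0\le H\le d_b .
\end{equation}

For $r=(r_a,r_b)\in[0,1]^2$, consider the feasible pair
$(\rho_a+r_a\xi_a,\rho_b+r_b\xi_b)$, with densities $q_a^r,q_b^r$. By
\eqref{eq:linear}, its value of $U-V$ differs from the initial one by
$r_a\bar G-r_b\bar H$, where $\bar G=\int G\,d\mu_b$ and
$\bar H=\int H\,d\mu_a$. Choose
\[
r^*=\frac{(|\bar H|,|\bar G|)}{\max(|\bar G|,|\bar H|)},
\]
or $r^*=(1,1)$ if $\bar G=\bar H=0$. One coordinate of $r^*$ is $1$, so the
pair at $r^*$ is pinned. Since $\bar G$ and $\bar H$ do not have opposite
signs, $U-V$ is unchanged. The value at $r^*$ is therefore $z+\lambda(1,1)$ for
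some real $\lambda$.

For any $c\in[0,1]$, this $\lambda$ is the change in $\Lambda=(1-c)U+cV$
between $r=0$ and $r=r^*$. Differentiating gives
\begin{align*}
\frac{\partial\Lambda}{\partial r_a}
&=\int G\,[(1-c)(1-q_b^r)-c\,q_b^r]\,d\mu_b=\int G\,(1-c-q_b^r)\,d\mu_b,\\
\frac{\partial\Lambda}{\partial r_b}
&=\int H\,[c(1-q_a^r)-(1-c)q_a^r]\,d\mu_a=\int H\,(c-q_a^r)\,d\mu_a .
\end{align*}
Integrate along the segment from $0$ to $r^*$, using \eqref{eq:GH} and
$\ell_g\le q_g^r\le u_g$. This yields
\[
-e^+(c)\le\lambda\le e^-(c)\qquad\text{for all }c\in[0,1].
\]

Now repeat the construction with $\xi_a=\rho_a^\dn-\rho_a$ and
$\xi_b=\rho_b^\up-\rho_b$. This time $-d_a\le G\le0$ and $-d_b\le H\le0$. We
reach a pinned pair with value $z+\lambda'(1,1)$, where
\[
-e^-(c)\le\lambda'\le e^+(c)\qquad\text{for all }c\in[0,1].
\]
Whichever of $e^+$ and $e^-$ attains $e(I)$, one of $\lambda,\lambda'$ is at
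least $-e(I)$ and the other is at most $e(I)$. So some $\lambda''$ between them
has $|\lambda''|\le e(I)$. By the definition of $C$, we have
$z+\lambda''(1,1)\in C$. This proves \eqref{eq:block}.

\emph{Step 4: combining intervals.}
By Proposition~\ref{prop:id}, choosing a compatible pair $(\rho_a,\rho_b)$ is
the same as choosing $m\in\mathcal M$ and then, separately on each $I_k$, a
feasible pair with those masses. On $I_k\times I_{k'}$ the kernel $\kappa$ is
$1$ if $k>k'$ and $0$ if $k<k'$. So the overall $(U,V)$ is $(U_0,V_0)$ plus the
sum of the values on the intervals. Hence
$\Xi=\bigcup_m\Psi_m(\sum_k\Gamma_k(m))$, and \eqref{eq:block} gives
\eqref{eq:main}. A linear function has the same maximum on $C$ as on
$E_1\cup\dots\cup E_4$. Maximizing the difference of the two coordinates in
\eqref{eq:main} therefore gives \eqref{eq:delta}.

Finally, the compatible pairs $(q_a,q_b)$ form a convex, weakly compact subset
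of $L^2(\mu_a)\times L^2(\mu_b)$. The bounded kernel $\kappa$ defines a
Hilbert--Schmidt operator, so $U$ and $V$ are weakly sequentially continuous on
this set. So are the prevalences, which stay away from $0$ and $1$. Thus the
range of $\Delta$ is a compact interval. Exchanging $a$ and $b$ changes the
sign of $\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cases}]
(i) Take $c=\sup u_a$, so that $e^+(c)=0$. Each of the three listed
inequalities implies $\overline q\le\frac12$. If one of them holds almost
surely, then $u_a,u_b\le\frac12$ for any score.

(ii) If $B=0$, then $d_a=d_b=0$ and $K=1$ works. Otherwise use the intervals
$(-\infty,\frac12-B]$, $W$ and $[\frac12,\infty)$, with $c=\frac12$. Since
$S=\tau$, we have $s\le\ell_g(s)\le u_g(s)\le s+B$. So $e^+(c)=0$ on the first
interval and $e^-(c)=0$ on the third. On $W$ we have $d_g\le B\mu_g(W)/2$ and
$(u_g-\frac12)_+\le B$, so $e^+(c)\le B^2\mu_a(W)\mu_b(W)$.

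(iii) Make each distinct $i/N$-quantile of $\mu_a$, $1\le i<N$, a single-point
interval. At most $N$ open intervals remain, each of $\mu_a$-mass at most
$1/N$. On such an interval $I$, we have
$e^+(1)\le d_a\mu_b(I)\le B\mu_b(I)/(2N)$. Now sum over $I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
It suffices to treat $\overline\Delta$. The budget weights are nonnegative, so
we may give every other group its smallest prevalence. The unknowns are then
the masses of $\rho_a$ and $\rho_b$ at the score values $s_1<\dots<s_n$. Each
lies in an interval, and their totals obey linear inequalities.

(i) Take a maximizer and keep its masses $m$ fixed. By \eqref{eq:block} with
$e=0$, we may replace it on each interval by a pinned pair without lowering
$\Delta$. Consider one interval and suppose that $\rho_a$ is the pinned measure
there. The other case is symmetric. An arrow and a cutoff index fix all masses
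of $\rho_a$ on the interval except the mass $x$ at the cutoff. There are at
most $2n$ such choices.

Let $c=\beta/(\alpha+\beta)$. On this interval, the coefficient of
$\rho_b(\{s_j\})$ in $(\alpha U+\beta V)/(\alpha+\beta)$ is
\[
f_j(c,x)=\ip{c\mu_a-\rho_a}{\delta_{s_j}},
\]
which is affine in $(c,x)$. We may take $\rho_b$ to be the greedy maximizer,
which fills score values in decreasing order of $f_j$ and breaks ties by index.
It has a pivot $j$. Its mass is at the upper limit at each $i$ with $f_i>f_j$,
or with $f_i=f_j$ and $i<j$, and at the lower limit at every other $i\ne j$.
Given $j$, this assignment depends only on the signs of the affine functions
$f_i-f_j$ of $(c,x)$. An arrangement of at most $n$ lines in the plane has
$O(n^2)$ faces of all dimensions, and they can be listed in polynomial time.

We can thus list $O(n^4)$ patterns for each interval, each fixing all but at
most two masses. Choose one pattern per interval, and let the remaining masses
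vary subject to their limits and the budgets. This gives $O(n^{4K})$ polytopes
in at most $2K$ variables. All of their points are feasible, and one of the
polytopes contains a maximizer. On each, $\Delta$ is a ratio of polynomials of
degree at most four with positive denominator. With a fixed number of
variables, quantifier elimination over the reals takes time polynomial in the
number, degrees and bit size of the polynomials \citep{renegar}. Applied to
``some point of the polytope has $\Delta\ge t$,'' it gives each maximum as an
algebraic number. We return the largest.

(ii) Let $\eta=\varepsilon v/(4n)$. In a maximizer, round the excess of each
mass over its lower limit down to a multiple of $\eta$. The result is feasible.
In each group, mass at most $n\eta$ has moved from $\rho_g$ to $\nu_g$. So
$\rho_g/\pi_g$ and $\nu_g/(1-\pi_g)$ each move by at most $n\eta/v$ in total
variation distance. Each xAUC changes by at most $2n\eta/v$, and $\Delta$ by at
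most $\varepsilon$.

It remains to optimize over rounded masses. The cumulative excesses of the two
groups take at most $(1+1/\eta)^2$ pairs of values. Enumerate the feasible
final pairs, each of which fixes $\alpha$ and $\beta$. We have
\[
U=\sum_i\rho_a(\{s_i\})\big[\nu_b((-\infty,s_i))+\tfrac12\nu_b(\{s_i\})\big],
\]
and similarly for $V$. The $i$th term depends only on the cumulative excesses
just before and just after $s_i$. Maximizing $\alpha U+\beta V$ is therefore a
longest path problem in a layered acyclic graph of polynomial size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $X\in\{0,1\}$, with $\tau=\frac12-2B$ at $X=0$ and $\tau=\frac12-B$ at
$X=1$. Let $y_1=1-y_0=(1+\tau)/2$, so that $\underline q=\tau$ and
$\overline q=\tau+B\le\frac12$. Let $p_g=\pr(X=1\mid A=g)$, with
$p_a=\frac12+\frac B2$ and $p_b=\frac12$.

Write $q_{g0},q_{g1}$ for the response probabilities at the two score values.
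Their difference $q_{g1}-q_{g0}$ ranges over $[0,2B]$. Put
$\zeta_g=p_g(1-p_g)(q_{g1}-q_{g0})\in[0,B/2]$. At the one nontrivial threshold,
$\tpr_g=p_g+\zeta_g/\pi_g$ and $1-\tnr_g=p_g-\zeta_g/(1-\pi_g)$. For a
two-valued score, $\xauc_{ab}=(\tpr_a+\tnr_b)/2$. Hence
\begin{align*}
2\xauc_{ab}&=1+\frac B2+\frac{\zeta_a}{\pi_a}+\frac{\zeta_b}{1-\pi_b},&
2\xauc_{ba}&=1-\frac B2+\frac{\zeta_b}{\pi_b}+\frac{\zeta_a}{1-\pi_a}.
\end{align*}
So $\Delta=\frac B2+\frac12(\psi_a-\psi_b)$, where
$\psi_g=\zeta_g(1-2\pi_g)/(\pi_g(1-\pi_g))$. Since
$\pi_g\in[\frac12-2B,\frac12]$, we have $0\le\psi_g\le2B^2/0.21<10B^2$. This
proves the first claim.

The minima of $2\xauc_{ab}$ and $2\xauc_{ba}$ are $1+\frac B2$ and
$1-\frac B2$, at $\zeta_a=\zeta_b=0$. Now take $q_{g1}-q_{g0}=2B$ in both
groups, so that $\zeta_b=B/2$ and $\zeta_a=B(1-B^2)/2$. Using
$\pi_g\le\frac12$, we get $2\xauc_{ba}>1+\frac B2$ and
$2\xauc_{ab}\ge1+\frac B2+B(1-B^2)+\frac B2>1+\frac{3B}2$. This proves the
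second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $n=4J$, and let $S=X$ be uniform on $\{1,\dots,n\}$ in both groups. Let
$\tau(i)=\frac12-\varepsilon\sigma_i$, where $\sigma$ repeats the pattern
$(1,-1,-1,1)$, and let $y_1=1-y_0=(1+\tau)/2$. For $B\le\varepsilon$ we have
$\ell_g=\tau$ and $u_g=\tau+B\le\frac12+2\varepsilon$.

At $q_a=q_b=\tau$ both prevalences are $\frac12$. The score laws of responders
and non-responders are $P_1(\{i\})=(1-2\varepsilon\sigma_i)/n$ and
$P_0(\{i\})=(1+2\varepsilon\sigma_i)/n$. Since
$\sum_i\sigma_i=\sum_ii\sigma_i=0$, we have
$\ip{P_1}{P_0}=\ip{P_0}{P_1}=\frac12$. At this point,
\begin{align*}
\frac{\partial\Delta}{\partial\rho_a(\{i\})}
&=2\ip{\delta_i-P_1}{P_0}-2\ip{\delta_i-P_0}{P_1}\\
&=2\ip{\delta_i}{P_0-P_1}
=\frac{8\varepsilon}{n}\Big(\sum_{j<i}\sigma_j+\frac{\sigma_i}2\Big).
\end{align*}
This equals $\pm4\varepsilon/n$, with signs repeating $(+,+,-,-)$. By
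antisymmetry, the derivatives in $\rho_b$ have the opposite signs.

By continuity, for small enough $B$ all $2n$ derivatives keep their signs on
the whole feasible box. Then $\Delta$ has a unique maximizer. It has
$(q_a,q_b)=(u_a,\ell_b)$ at the $+$ positions and $(\ell_a,u_b)$ at the $-$
positions. So both groups switch between their limits at the same $2J-1$
places.

Suppose the first inclusion in \eqref{eq:main} is an equality for a partition
into $K$ intervals. A point of each $C_k(m)$ can be moved to an endpoint of its
segment without lowering $\Delta$. So some maximizer, and hence the unique one,
is pinned on every interval. It then has at most one switch inside each
interval and at most $K-1$ switches between intervals. Thus $2J-1\le2K-1$.
\end{proof}

\end{document}
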